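# BEYOND THE SELECTED SET: SHARP EXPERT-CALL COSTS FOR LIPSCHITZ REPAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many experts must an input consult if a hard-routed mixture is to be made $L$-Lipschitz with nearly the least possible squared error? We show that each additional call buys exactly one power of $L$. For a generic affine Top-$k$ router in dimension $d$, the minimax excess risk with $k+m$ calls is $\Theta(L^{-(m+1)})$ whenever the corresponding score tie occurs. With $k+d$ calls it is exponentially small. If a call reveals only the expert's value at the current input, the gain stops at $\Theta(L^{-2})$, even when every expert is called. The main tool is a locality theorem: the optimal repair depends on data at distance $r$ only through $O(e^{-cLr})$. For scalar Lipschitz experts, this follows from a Lorentzian conformal symmetry of the Lipschitz constraint. A separate argument covers constant vector-valued experts. For these, the optimal risk is a polynomial of degree at most $d$ in $1/L$, up to an exponentially small remainder.

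## 1 INTRODUCTION

A hard-routed mixture of experts jumps where its selected set changes. Anonymous (2026) studies its best $L$-Lipschitz approximation and, for scalar outputs, finds the cost $\mathcal S/L+O(L^{-2})$. That work separates three resources: expert calls, nonlinear units, and auxiliary computation. It holds the calls fixed and supplies boundary information through copied features or auxiliary traces. We vary the calls, and require information about an expert to be obtained by calling it.

**Counting nearby experts is not enough.** The inputs within $O(1/L)$ of a codimension-$j$ junction have probability $\Theta(L^{-j})$. This suggests an exponent, but the optimal repair solves a global problem. Active Lipschitz constraints carry influence along interfaces over distances of order one (Proposition 2). Blending local solutions can also violate the budget, and a uniform rescaling to restore it would lose the higher orders.

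**From a symmetry to a call hierarchy.** Theorem 1 shows that influence decays exponentially on the scale $1/L$. Local solutions can therefore be joined at a cost confined to the junctions where too many experts meet. Theorem 3 determines the resulting exponent for every polyhedral router, with a matching lower bound against adaptive calls.

**Where the gain stops, and where the expansion ends.** Rules that combine expert values at the current input cannot improve on $L^{-2}$ (Theorem 5). For constant experts, locality gives the risk expansion to all orders and shows that it terminates (Theorem 6).

## 2 PROBLEM AND COMPUTATIONAL MODEL

Let $\Omega\subset\mathbb R^d$ be a compact, convex, full-dimensional polytope, partitioned by a finite polyhedral complex with closed cells $P_a$. Let $\Sigma$ be the union of the internal facets. The probability measure $\mu$ has a density $\rho$ that is Lipschitz on each cell and bounded between positive constants. There are $N$ experts, each active somewhere. On $P_a$ the output is

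$$F_E(x)=\sum_{i\in S_a}w_i^a(x)E_i(x),\qquad |S_a|\le k.$$

The weights are Lipschitz, strictly positive on $P_a$, and sum to one. Softmax weights are allowed. We consider two regimes.

- **(S) Scalar experts.** Each $E_i:\Omega\to[-1,1]$ is $B$-Lipschitz, with $B>0$ fixed.
- **(V) Constant vector experts.** Each $E_i$ is a constant in the Euclidean unit ball of $\mathbb R^p$. The weights and $\rho$ are constant on each cell.

Call $F$ *admissible* if $|F|\le1$ and it is cellwise $B_0$-Lipschitz in (S), or cellwise constant in (V). Here $B_0$ is any fixed bound large enough to cover all $F_E$. Constants may depend on the complex, weights, density, $B$, and $B_0$, but not on $L$, $p$, or the experts. Throughout, $L$ is sufficiently large and $\mathbb B(x,r)$ is an open ball.

Put $\mathcal R(G;F)=\int|G-F|^2\,d\mu$. Its minimum over $L$-Lipschitz functions is $\mathcal R_L^*(F)$, attained at the Hilbert-space projection $\Pi_LF$. The values of $\Pi_LF$ lie in every closed convex set containing those of $F$. It is characterized by

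$$\int\langle F-\Pi_LF,\;V-\Pi_LF\rangle\,d\mu\le0\qquad\text{whenever }\operatorname{Lip}(V)\le L.\tag{1}$$

For such $V$, expanding the square gives

$$\mathcal R(V;F)-\mathcal R_L^*(F)\ge\|V-\Pi_LF\|_{L^2(\mu)}^2.\tag{2}$$

**Two kinds of call.** A *$q$-call rule* knows the router, the weights, $\mu$, and $L$. Given $x$, it calls at most $q$ experts, possibly adaptively, and returns $G_E(x)$. A call reveals the whole expert, as loading its parameters would. In a *pointwise* rule, it reveals only $E_i(x)$. In both cases, $G_E$ must be $L$-Lipschitz for every expert tuple in the regime. Define

$$\mathcal E_L(q)=\inf_{q\text{-call rules}}\ \sup_E\ \big[\mathcal R(G_E;F_E)-\mathcal R_L^*(F_E)\big],$$

and define $\mathcal E_L^{\rm pt}(q)$ likewise for pointwise rules.

**The known benchmark.** With one-sided values $F_\pm,\rho_\pm$ on each facet, set

$$\mathcal S(F)=\int_\Sigma\frac{\rho_-\rho_+\,|F_+-F_-|^3}{3(\sqrt{\rho_-}+\sqrt{\rho_+})^2}\,d\mathcal H^{d-1}.\tag{3}$$

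We use two results of Anonymous (2026). Its Theorem 7 gives $\mathcal R_L^*(F)=\mathcal S(F)/L+O(L^{-2})$ for scalar admissible $F$. Its Lemma 8 shows that the best 1-Lipschitz approximation of a weighted vector step, on any sufficiently long interval, is a fixed ramp whose cost is the integrand in (3).

## 3 OPTIMAL REPAIR IS EXPONENTIALLY LOCAL

**Theorem 1 (Exponential locality).** *In either regime, if admissible $F,F'$ agree almost everywhere on $\Omega\cap\mathbb B(x,r)$, then*

$$|\Pi_LF(x)-\Pi_LF'(x)|\le Ce^{-cLr}.\tag{4}$$

*In regime (S), all admissible $F,F'$ satisfy the stronger bound*

$$|\Pi_LF(x)-\Pi_LF'(x)|\le C_*\operatorname*{ess\,sup}_{y\in\Omega}\,e^{-cL|x-y|}\,|F(y)-F'(y)|.\tag{5}$$

*Proof idea.* Rescale to $L=1$. A function is 1-Lipschitz exactly when no two points of its graph are timelike separated for the form $|x|^2-z^2$. Conformal maps of this form preserve the constraint. One such map lifts a graph by approximately $\varepsilon|x|^2$ and moves inputs only radially. Near a junction the routing cells are cones, so it preserves the partition too.

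Comparison with the lifted solution halves the discrepancy between two repairs over a distance $O(1/L)$. Iteration gives (5), without any description of the solution at a junction. Appendix B gives the details. Vector outputs have no order structure, and Appendix C uses a weighted energy estimate for them. □

The exponential order cannot be improved.

**Proposition 2 (Influence has no finite range).** *On $[0,1]\times[-1,1]$ with uniform measure, let $F(y,t)=-\mathbf 1_{\{t<0\}}$ and $F'=F+\operatorname{clip}(4y-2,0,1)$. These agree for $y\le1/2$, but*

$$\Pi_LF'(0,0)-\Pi_LF(0,0)\ge e^{-5L}.$$

## 4 ONE ADDITIONAL CALL BUYS ONE ORDER

Let $A_i$ be the union of the closed cells on which expert $i$ is active. Define

$$K_q=\{x:\ x\in A_i\text{ for more than }q\text{ indices }i\},\qquad \kappa(q)=d-\dim K_q,$$

with $\kappa(q)=\infty$ when $K_q$ is empty.

**Theorem 3 (Sharp call exponent).** *In either regime, for $k\le q\le N$,*

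$$\mathcal E_L(q)=\Theta(L^{-\kappa(q)})\ \text{ if }K_q\ne\varnothing,\qquad \mathcal E_L(q)=O(e^{-cL})\ \text{ if }K_q=\varnothing.$$

*The upper bounds use nonadaptive calls. In the first case, experts outside the original selected set are called with probability $O(\log L/L)$.*

*Proof idea.* Call only experts whose active regions are among the $q$ nearest. Solve the repair problem for subsets of them, replacing the others by zero, and blend the solutions. By Theorem 1, the slope violation decays exponentially away from $K_q$. Shrinking the output at the same rate restores exact feasibility.

For the lower bound, each of $q+1$ experts can move the optimal repair by a constant throughout a tube of width $c/L$. At every input in the tube, one of them goes uncalled. Appendix D proves both bounds. □

Affine scores are *generic* if any $j+1$ of them tie on an affine subspace of codimension $j$ when $j\le d$, and nowhere when $j>d$. Write $s_{(1)}\ge\dots\ge s_{(N)}$ for the ordered scores.

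**Corollary 4 (Top-$k$ hierarchy).** *For a generic affine Top-$k$ router, $\mathcal E_L(k+m)=O(L^{-(m+1)})$. This order is exact if $s_{(k)}=s_{(k+m+1)}$ at some interior point of $\Omega$. Moreover, $\mathcal E_L(k+d)=O(e^{-cL})$.*

In regime (S), when $\kappa(q)<d$, the lower bound also survives any fixed number of bits of precomputed information about all the experts (Appendix D.4).

## 5 POINTWISE EVALUATION SATURATES AT SECOND ORDER

**Theorem 5 (Limit of output mixing).** *In regime (S), suppose two cells have different active sets. For $k\le q\le N$,*

$$\mathcal E_L^{\rm pt}(q)=\Theta\big(L^{-\min\{\kappa(q),2\}}\big).$$

*Proof idea.* For the upper bound, freeze the experts at their current values and apply Theorem 3. Estimate (5) controls the freezing error. For the lower bound, values at $x$ do not reveal whether all experts share a drift of slope $B$ across the transition. A valid rule must reserve budget for that drift even when it is absent. Appendix E makes this precise by averaging over a common offset. □

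The lower bound covers dense gates, gates that depend on expert outputs, and nonlinear mixture heads, provided they guarantee the budget for every expert tuple.

| Calls | Whole experts | Values at the input |
|---|---|---|
| $k$ | $\Theta(L^{-1})$ | $\Theta(L^{-1})$ |
| $k+m$, with $1\le m<d$ | $\Theta(L^{-(m+1)})$ | $\Theta(L^{-2})$ |
| $k+d$ or more | $O(e^{-cL})$ | $\Theta(L^{-2})$ |

Table 1: Minimax excess risk in regime (S), for a generic Top-$k$ router with an interior tie $s_{(k)}=s_{(k+d)}$.

## 6 A TERMINATING POLYHEDRAL EXPANSION

**Theorem 6 (Polynomial repair cost).** *In regime (V), every admissible $F$ has coefficients $\mathcal S_2(F),\dots,\mathcal S_d(F)$ such that*

$$\mathcal R_L^*(F)=\frac{\mathcal S(F)}L+\frac{\mathcal S_2(F)}{L^2}+\dots+\frac{\mathcal S_d(F)}{L^d}+O(e^{-cL}).$$

*Proof idea.* Near each point, locality makes the error density exponentially close to a dilate of one fixed function. Integrating over a pyramid with that apex reduces the dimension by one and integrates once in $L$. Induction produces a polynomial (Appendix F). □

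## 7 RELATION TO EXISTING APPROACHES AND COMPUTATIONAL SCOPE

**Routing and local filters.** The repair problem and its leading coefficient come from Anonymous (2026). Huu et al. (2026) show that $\epsilon$-neighborhoods of order-$n$ score ties have volume of order $\epsilon^n$, and they activate additional experts there to obtain continuity. That volume count is one ingredient of Theorem 3. The new step confines the loss against the optimal Lipschitz repair to those neighborhoods.

Our rules resemble the local Lipschitz filters of Jha and Raskhodnikova (2013). For bounded functions on graphs, Lange et al. (2023) obtain a 1.01-Lipschitz output within twice the optimal $\ell_1$ distance. Here calls access experts, the budget is exact, and the criterion is additive excess risk.

**Approximation and locality.** Buccheri et al. (2023) study the scalar projection as a limit of $p$-Laplacian problems. Comparing a minimizer with its own translate or dilate is an established method (see Clarke, 2005). The conformal maps below are classical (Bateman, 1910), as is the causal interpretation of Lipschitz graphs. I know of no earlier use of these maps as barriers for this projection. The exponential weights in Appendix C follow the idea of Agmon (1982). Theorem 6 parallels Steiner's formula and the polygonal heat-content expansion of van den Berg and Srisatkunarajah (1990).

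**What a call bound measures.** Theorem 3 counts access to experts. Its rule solves convex projection problems for the called experts, and we make no claim that this is fast.

## 8 LIMITATIONS AND CONCLUSION

**Limitations.** The constants depend on the dimension and the router, and the density must be positive. Nonconstant vector experts and curved interfaces are not covered. The coefficients $\mathcal S_j$ are shown to exist but are not computed. When $K_q$ is empty, we prove only an upper bound on $\mathcal E_L(q)$.

**Conclusion.** Optimal repair is exponentially local. Its call cost is therefore set by the largest face at which too many experts meet. Each additional call gains one order for a generic router, and gains beyond second order require more than expert values at the input.

## AI USE AND REPRODUCIBILITY STATEMENT

This manuscript was produced by a language model. The appendices contain the proofs. No numerical or formal verification was performed.

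## REFERENCES

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

Anonymous. Beyond boundary agreement: Sharp repair costs for hard-routed mixtures of experts. Under review, 2026.

H. Bateman. The transformation of the electrodynamical equations. *Proc. London Math. Soc.*, 1910.

M. van den Berg and S. Srisatkunarajah. Heat flow and Brownian motion for a region in $\mathbb R^2$ with a polygonal boundary. *Probab. Theory Related Fields*, 1990.

S. Buccheri, T. Leonori, and J. D. Rossi. The best approximation of a given function in $L^2$-norm by Lipschitz functions with gradient constraint. arXiv:2307.12895, 2023.

F. Clarke. Continuity of solutions to a basic problem in the calculus of variations. *Ann. Sc. Norm. Super. Pisa*, 2005.

A. W. Hales and R. I. Jewett. Regularity and positional games. *Trans. Amer. Math. Soc.*, 1963.

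A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

T. Tran Huu et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.

M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

## A CONICAL SCALES

The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Hence finitely many nonempty polyhedra $Q_i$ satisfy

$$\operatorname{dist}\Big(x,\ \Omega\cap\bigcap_iQ_i\Big)\le H_0\max_i\operatorname{dist}(x,Q_i),\qquad x\in\Omega,\tag{6}$$

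if the intersection is nonempty. Otherwise the maximum is bounded below on $\Omega$, by compactness. We use finitely many such families, so one $H_0\ge1$ suffices.

Let $\mathscr H$ consist of the hyperplanes spanned by facets of cells. A ball centered at $x_0\in\Omega$ is *conical* if every member of $\mathscr H$ meeting it contains $x_0$. Inside such a ball, the domain and the cells are cones with vertex $x_0$.

**Lemma 7.** *For each $\Lambda\ge2$ there is $C_\Lambda$ with the following property. For all sufficiently small $h>0$ and every $x\in\Omega$, there are $r\ge h$ and a conical ball $\mathbb B(x_0,\Lambda r)\subset\mathbb B(x,C_\Lambda h)$ with $|x-x_0|\le r$.*

*Proof.* Put $t_j=((\Lambda+1)H_0)^jh$, and let $\mathscr H_j$ contain the hyperplanes within $t_j$ of $x$. These families increase, so $\mathscr H_j=\mathscr H_{j+1}$ for some $j\le|\mathscr H|$. For small $h$, (6) gives $x_0\in\Omega\cap\bigcap\mathscr H_j$ within $r=H_0t_j$ of $x$. The ball $\mathbb B(x_0,\Lambda r)$ lies in $\mathbb B(x,t_{j+1})$ and is therefore conical. □

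## B SCALAR LOCALITY

### B.1 The conformal map

For $X=(x,z)\in\mathbb R^{d+1}$, put $Q(X)=|x|^2-z^2$ and

$$\Delta_t(X)=(1-tz)^2-t^2|x|^2,\qquad \Phi_t(X)=\frac{(x,\ z+tQ(X))}{\Delta_t(X)}.$$

Where $|t|(|x|+|z|)<1$, this map preserves the direction of $x$ and sends each of $\sigma=z\pm|x|$ to $\sigma/(1-t\sigma)$. Its inverse is thus $\Phi_{-t}$. Direct expansion gives

$$Q(\Phi_tX-\Phi_tY)=\frac{Q(X-Y)}{\Delta_t(X)\Delta_t(Y)}.\tag{7}$$

Letting $Y\to X$ shows that its absolute Jacobian is $\Delta_t^{-(d+1)}$.

Write $Y\prec X$ when $z_X-z_Y>|x_X-x_Y|$. Then $\Phi_tY\prec\Phi_tX$, because by (7) the height difference cannot vanish as the parameter moves from $0$ to $t$. If $X$ lies below a 1-Lipschitz graph, so does every $Y\prec X$. The analogous statement holds above the graph.

### B.2 Contraction in a cone

**Lemma 8.** *There are $R_0,C_0$, depending only on $d$, for which the following holds when $R\ge R_0$. Let a compact convex body agree with a closed convex cone $\mathcal C$ in $\mathbb B(0,4R)$, and put $U=\mathcal C\cap\mathbb B(0,4R)$. Let $G,G'$ be the 1-Lipschitz projections of $F,F'$ on this body, with positive density $\rho$ and $|F|,|F'|\le3$. Suppose $F'\le F$ almost everywhere in $U$ and, along almost every ray,*

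$$|F(\lambda x)-F(x)|+|\log\rho(\lambda x)-\log\rho(x)|\le|\lambda-1|\qquad(\lambda>0;\ x,\lambda x\in U).\tag{8}$$

*Then, for $x\in\mathcal C$ with $|x|\le R$,*

$$G'(x)-G(x)\le C_0\frac{1+|x|^2}{R^2}\,M,\qquad M=\sup_U(G'-G)_+.$$

*Proof.* **Lift the graph.** Assume $M>0$ and set $\varepsilon=2M/R^2\le12/R^2$. For $|x|\le3R$ and $|z|\le5$, the quantity $\varepsilon|x|^2$ is bounded. Hence

$$\Delta_{\pm\varepsilon}=1+O(\varepsilon),\qquad \Phi_{\pm\varepsilon}(x,z)=\big(x/\Delta_{\pm\varepsilon},\ z\pm\varepsilon|x|^2+O(\varepsilon)\big).\tag{9}$$

Write $TX=(x',z')=\Phi_\varepsilon X+(0,b\varepsilon)$ and $\omega(x,z)=2\rho(x)(z-F(x))$. Choose $b=b(d)$ large, and then $R_0$ large. For $x\in\mathcal C$, $|x|\le2R$, and $|z|\le4$, we obtain

$$z'-z-|x'-x|\ge\tfrac12\varepsilon|x|^2,\qquad \omega(TX)\,\Delta_\varepsilon(X)^{-(d+1)}>\omega(X)\ \text{ a.e.}\tag{10}$$

The first left-hand side is at least $\varepsilon(|x|^2+b-C-C|x|)$. For the second inequality, (8) gives

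$$z'-F(x')\ge z-F(x)+\varepsilon(b-C).$$

The density ratio times the Jacobian is $1+O(\varepsilon)$, and $|z-F(x)|\le7$. None of these error constants depends on $b$, which proves (10).

**Localize a failure of comparison.** Let

$$D=\{(x,z):\ x\in\mathcal C,\ |x|<2R,\ |z|<4,\ z>G(x),\ z'<G'(x')\}.$$

On $D$ we have $z'<z+M+|x'-x|$. Thus (10) forces $|x|<R$ and $-3<z\le z'<3$.

Suppose $D$ is nonempty. Both $D$ and $TD$ are relatively open in $\mathcal C\times\mathbb R$, so they have positive measure. Define 1-Lipschitz functions on the whole body by

$$W(y)=\max\Big\{G(y),\ \sup_{(x,z)\in D}(z-|y-x|)\Big\},$$

$$V(y)=\min\Big\{G'(y),\ \inf_{(x',z')\in TD}(z'+|y-x'|)\Big\}.$$

We claim that

$$\{G<z<W\}=D,\qquad \{V<z<G'\}=TD.\tag{11}$$

Openness gives both inclusions $\supset$.

If $Y\in\{G<z<W\}$, then $Y\prec X$ for some $X\in D$. Hence $|z_Y|<3$ and $|x_Y|<R+6$. Since $TY\prec TX$, the point $TY$ lies below the graph of $G'$, and $Y\in D$.

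If $Y'\in\{V<z<G'\}$, then $TX\prec Y'$ for some $X\in D$. Hence $|z_{Y'}|<3$ and $|x_{Y'}|<R+7$. The point $Y=T^{-1}Y'$ satisfies $X\prec Y$, so it lies above the graph of $G$. By (9), it also has $x_Y\in\mathcal C$, $|x_Y|<2R$, and $z_Y<4$. Thus $Y\in D$, proving (11).

**Compare energies.** Minimality of $G$ and $G'$, together with (11) and $F'\le F$, gives

$$\int_D\omega=\int\rho\,[(W-F)^2-(G-F)^2]\ge0,$$

$$\int_{TD}\omega\le\int\rho\,[(G'-F')^2-(V-F')^2]\le0.$$

But (10) and a change of variables give $\int_{TD}\omega>\int_D\omega$. Therefore $D$ is empty.

Letting $z\downarrow G(x)$ gives $G'(x')\le z'$ at $X=(x,G(x))$. Consequently,

$$G'(x)-G(x)\le z'-z+|x'-x|\le C\varepsilon(1+|x|^2).\qquad\square$$

### B.3 Proof of Theorem 1 in regime (S)

Fix $\Lambda\ge4\max\{R_0,1\}$ with $\Lambda^2\ge64C_0$. Apply Lemma 7 with $h=1/L$, rescale about $x_0$ by $L$, and take $R=\Lambda Lr/4$. The original ball lies in $\mathbb B(x,\ell)$, where $\ell=C_\Lambda/L$. Within it, almost every ray from $x_0$ stays in one cell. The left side of (8) is therefore at most $C\ell|\lambda-1|$, and (8) holds for large $L$.

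Put $u=\Pi_LF'-\Pi_LF$, and let $\delta(s)$ be the essential supremum of $|F'-F|$ on $\Omega\cap\mathbb B(x,s)$. Apply Lemma 8 to $F$ and $F'-\delta(\ell)$, and then exchange $F$ and $F'$. Since $Lr\ge1$, the contraction factor is at most $32C_0/\Lambda^2\le1/2$. Thus

$$|u(x)|\le\delta(\ell)+\tfrac12\sup_{\Omega\cap\mathbb B(x,\ell)}|u|.$$

This holds at every point. Iteration gives $|u(x)|\le\sum_{j\ge0}2^{-j}\delta((j+1)\ell)$. Choosing $c$ with $e^{cC_\Lambda}<2$ proves (5), and hence (4). □

### B.4 Proof of Proposition 2

Rescale inputs by $L$ and add $1/2$ to outputs. Then $F(y,s)=\frac12\operatorname{sgn}s$, with projection $G=\operatorname{clip}(s,-\frac12,\frac12)$. Let $G'$ be the projection of $F'$. Comparing $F'$ with $F+1$ through (4) gives $G'\ge G+1/2$ for $y\ge0.8L$.

Put $\phi(y)=e^{-5L}\cosh5y$. Let $r$ be the signed distance to the curve $s=-\phi(y)$, positive above it, and set $V=\operatorname{clip}(r,-\frac12,\frac12)$. On $|y|\le0.95L$, the function $\phi$ and its first two derivatives tend uniformly to zero. In particular, $V<G'$ on $0.8L\le y\le0.9L$. Hence $G'+v$ is 1-Lipschitz, where $v=(V-G')_+\mathbf 1_{\{y\le0.85L\}}$.

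Use normal coordinates in the tube $|r|\le1/2$, over $0\le y\le0.9L$. By symmetry, normal segments do not cross $y=0$. The area factor is $1+\varkappa r$, with $\varkappa=(25+o(1))\phi$. Each segment meets $s=0$ at $r_0=(1+o(1))\phi$. Therefore

$$\int_{-1/2}^{1/2}(F-V)(1+\varkappa r)\,dr=-r_0+\varkappa\Big(\frac1{24}-\frac{r_0^2}2\Big)>0.$$

Along a segment, $v$ is nonnegative and nondecreasing, while $F-V$ changes from negative to positive at $r_0$. Thus $(F-V)v\ge(F-V)v(r_0)$. Outside the tube, $(F-V)v=0$. It follows that $\int(F-V)v\ge0$.

By (1), $\int(F'-G')v\le0$. Since $F'\ge F$, we get $\int v^2=\int(V-G')v\le0$. Hence $G'(0,0)\ge V(0,0)=e^{-5L}$, whereas $G(0,0)=0$. □

## C VECTOR LOCALITY

In regime (V), dilating a conical ball about its center produces a *tangent model*: a cone $\mathcal C$ with cellwise constant data and density. Only finitely many geometries occur.

An *$R$-solution* is the 1-Lipschitz projection for any problem whose domain, data, and density agree with this model in $\mathbb B(0,R)$. We require a compact convex domain, data bounded by one, and density within the original bounds.

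**Lemma 9.** *Two $R$-solutions of the same tangent model differ by at most $Ce^{-cR}$ on $\mathcal C\cap\{|x|\le R/2\}$.*

*Proof.* We may assume $R\ge10$. Call a quantity *negligible* if it is $O(e^{-cR})$ for some $c>0$. Put $U=\mathcal C\cap\mathbb B(0,0.9R)$, and call $U\setminus\mathbb B(0,0.8R)$ the *shell*.

**Localize the variational inequality.** Let $G$ be an $R$-solution. Suppose $V$ is 1-Lipschitz on $U$, with $|V|\le1$ and $|V-G|\le\delta$ on the shell. Then

$$\int_U\rho\,\langle F-G,V-G\rangle\le CR^d\delta.\tag{12}$$

To see this, take a 1-Lipschitz cutoff $0\le\zeta\le1$, equal to one for $|x|\le0.8R$ and zero for $|x|\ge0.9R$. The function $\widetilde V=G+\zeta(V-G)$ satisfies $|\widetilde V|\le1$ and $\|D\widetilde V\|\le1+\delta\mathbf 1_U$.

Put $\nu=2\delta e^{-\operatorname{dist}(\cdot,U)/2}$. The derivative of $\widetilde V/(1+\nu)$ has norm at most $(1+\delta\mathbf 1_U+\nu/2)/(1+\nu)\le1$. Insert this function in (1). The division by $1+\nu$ and the cutoff each cost $O(R^d\delta)$, which proves (12).

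**Induct on codimension.** Let $Y$ be the intersection of the model's hyperplanes, and induct on its codimension. Write $x=(y,w)\in Y\times Y^\perp$. The model does not depend on $y$.

Let $G_0$ be its projection on $\mathcal C\cap\{|y|\le R,\ |w|\le R\}$. This $R$-solution is independent of $y$, because repeating the optimal slice is feasible and optimal on every slice. It suffices to bound $u=G-G_0$.

At a point with $w\ne0$, the tangent model has smaller codimension. Cover the compact set $\mathcal C\cap\{|x|\le0.9,\ |w|\ge0.1\}$ by finitely many balls whose doubles are conical and lie in $\mathbb B(0,1)$. After dilation by $R$, induction shows that $u$ is negligible on $U\cap\{|w|\ge R/10\}$. In codimension zero this set is empty, so the argument also covers the base case.

Fix $x_*=(y_*,w_*)\in\mathcal C$ with $|x_*|\le R/2$, and put

$$\chi=\tfrac12e^{-|y-y_*|/8},\qquad \eta=\chi|u|^2/16.$$

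On the shell, either $|w|\ge R/10$ or $|y-y_*|\ge R/5$. Thus $\chi u$ and $\eta$ are negligible there.

**Exchange the solutions at quadratic cost.** For $\theta\in\{\chi,1-\chi\}$, put $H=G_0+\theta u$. For a unit vector $\xi=(\xi_y,\xi_w)$, we have $|\partial_\xi G_0|^2\le1-|\xi_y|^2$. The parallelogram identity gives

$$|(1-\theta)\partial_\xi G_0+\theta\,\partial_\xi G|^2\le1-\tfrac\chi2\big(|\xi_y|^2+|\partial_\xi u|^2\big).$$

Take square roots, and use $|\partial_\xi\theta|\le\chi|\xi_y|/8$ and $ab/8\le a^2/4+b^2/64$. Almost everywhere,

$$|\partial_\xi H|\le1-\tfrac\chi4|\partial_\xi u|^2+\tfrac\eta4,\qquad |\partial_\xi\eta|\le\tfrac\chi4|\partial_\xi u|^2+\tfrac{3\eta}8.$$

Since $|H|\le1$, the function $H/(1+\eta)$ is 1-Lipschitz and lies within $\eta$ of $H$.

Apply (12) to $G$ with $\theta=1-\chi$, and to $G_0$ with $\theta=\chi$. Adding shows that

$$\int_U\rho\,(\chi|u|^2-4\eta)=\frac34\int_U\rho\chi|u|^2$$

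is negligible. Since $u$ is 2-Lipschitz, $|u|\le2$, and $x_*+\mathcal C\subset\mathcal C$, this integral is at least $c|u(x_*)|^{d+2}$. This completes the induction. □

To prove (4) in regime (V), assume $r\le\operatorname{diam}\Omega$. Apply Lemma 7 with $\Lambda=2$ and $h$ a small fixed multiple of $r$. The two problems agree on the resulting conical ball. Rescale by $L$ and apply Lemma 9. □

## D COMPLETE PROOF OF THE CALL HIERARCHY

The case $q=N$ is immediate, so assume $q<N$.

### D.1 Upper bound

Put $d_i(x)=\operatorname{dist}(x,A_i)$, and let $\tau_0(x)$ be the $(q+1)$-st smallest of these distances. This function is 1-Lipschitz. If $K_q\ne\varnothing$, applying (6) to families of cells gives $\tau_0\ge c\operatorname{dist}(\cdot,K_q)$. Otherwise $\tau_0\ge c$.

Fix $0<\gamma\le1/2$ with $2\gamma$ at most the decay constant in (4). Set

$$\tau=\min\Big\{\tau_0,\ \frac{d\log L}{\gamma L}\Big\}\ \text{ if }K_q\ne\varnothing,\qquad \tau=\tau_0\ \text{ otherwise}.$$

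For $S\subset\{1,\dots,N\}$, let $G_S$ be the optimal repair after the experts outside $S$ are replaced by zero. Write $G^*=\Pi_LF_E$. Where $\tau>0$, let $\chi_S(x)$ be the fraction of $t\in(\tau/2,\tau)$ for which $\{i:d_i(x)<t\}=S$. Explicitly,

$$\chi_S=\frac2\tau\Big(\min\{\tau,\min_{i\notin S}d_i\}-\max\{\tau/2,\max_{i\in S}d_i\}\Big)_+.$$

These weights sum to one and satisfy $|\nabla\chi_S|\le5/\tau$. The blend $\widehat G=\sum_S\chi_SG_S$ uses only experts with $d_i(x)<\tau(x)$, of which there are at most $q$.

If $\chi_S(x)>0$, no omitted expert is active in $\mathbb B(x,\tau/2)$. Hence (4) gives $|G_S(x)-G^*(x)|\le Ce^{-\gamma L\tau}$. Also $\sum_S\nabla\chi_S=0$, and $\nabla\chi_S$ vanishes almost everywhere on $\{\chi_S=0\}$. Therefore

$$|\widehat G-G^*|\le Ce^{-\gamma L\tau},\qquad \|D\widehat G\|\le L+C_1\tau^{-1}e^{-\gamma L\tau}.$$

Put $C_2=\max\{2C_1,e\}$ and define

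$$\eta=\min\{1,\ C_2e^{-\gamma L\tau}\},\qquad G=(1-\eta)\widehat G,$$

with $G=0$ where $\eta=1$. This function is locally Lipschitz. Where $\eta<1$ we have $\tau^{-1}\le L$, so

$$\|DG\|\le(1-\eta)L+\tfrac12L\eta+\gamma L\eta\le L.$$

Since $\Omega$ is convex, $G$ is $L$-Lipschitz. It also satisfies

$$|G-G^*|\le Ce^{-\gamma L\tau}.\tag{13}$$

Its excess risk is at most $4\int|G-G^*|\,d\mu$. If $K_q$ is empty, this is $O(e^{-cL})$. Otherwise it is at most

$$C\int e^{-cL\operatorname{dist}(x,K_q)}\,d\mu+CL^{-d}=O(L^{-\kappa(q)}),$$

because $K_q$ is a finite union of faces. In that case, unselected experts are called only within $O(\log L/L)$ of $\Sigma$.

### D.2 Lower bound

Let $F_i$ be the output when $E_i\equiv1$ and all other experts vanish. In regime (V), use a fixed unit vector, so that the projection is again scalar. Then $F_i\ge0$, and $F_i\ge w_0>0$ almost everywhere on $A_i$, where $w_0$ is the smallest weight.

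For a small fixed $t>0$, we claim that $G=\Pi_LF_i$ exceeds $t/4$ throughout $A_i$. Suppose $G(x)\le t/4$ with $x\in P_a\subset A_i$, and put $V=\max\{G,\ t-L|\cdot-x|\}$.

Since $G\ge0$, the integrand $(F_i-G)(V-G)$ is at least $-t^2$ and vanishes outside $\mathbb B(x,t/L)$. On $P_a\cap\mathbb B(x,t/(4L))$, which has measure at least $c(t/L)^d$, it is at least $(w_0-t)t/4$. Its integral is thus at least

$$(t/L)^d\,[\,c(w_0-t)t-Ct^2\,],$$

which is positive for small $t$. This contradicts (1) and proves the claim.

Choose a set $I$ of $q+1$ experts such that $\bigcap_{i\in I}A_i$ contains a face of dimension $d-\kappa(q)$. Its $t/(8L)$-neighborhood $\mathcal T$ in $\Omega$ has measure at least $cL^{-\kappa(q)}$. On $\mathcal T$, every $\Pi_LF_i$ with $i\in I$ is at least $t/8$.

Fix a rule. Let $G_0$ be its output on the zero tuple, and $G_i$ its output on the tuple defining $F_i$. At each $x\in\mathcal T$, the run on the zero tuple omits some $i\in I$. The run on tuple $i$ is then identical, so $G_i(x)=G_0(x)$. Hence

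$$|G_0(x)|^2+\sum_{i\in I}|G_i(x)-\Pi_LF_i(x)|^2\ge t^2/128.$$

Integrate and apply (2). One of these $q+2$ tuples has excess at least $cL^{-\kappa(q)}$. This proves Theorem 3. □

### D.3 Proof of Corollary 4

At a point of $K_{k+m}$, at least $k+m+1$ scores are no smaller than $s_{(k)}$. Thus at least $m+2$ scores tie. Genericity gives $\kappa(k+m)\ge m+1$ and $K_{k+d}=\varnothing$.

Suppose $s_{(k)}=s_{(k+m+1)}$ at an interior point. By genericity, the differences among the tied scores can be prescribed independently nearby. We may therefore arrange that exactly $m+2$ scores tie, with exactly $k-1$ above them. This persists on a set of codimension $m+1$. At each of its points, a small perturbation selects any one of the tied experts along with the upper $k-1$. The set therefore lies in $K_{k+m}$, and Theorem 3 applies. □

### D.4 Finite precomputed information

In regime (S), suppose $\kappa(q)<d$ and the rule also receives one of a fixed number of labels, computed from the whole tuple and $L$. Choose $n$ distinct relative-interior points of the face in D.2. Choose disjointly supported $B$-Lipschitz bumps $b_1,\dots,b_n$ with values in $[0,h]$, where $0<h\le1$, each equal to $h$ near its point. A word $\omega\in(\{0\}\cup I)^n$ defines the tuple $E_i=\sum_{j:\omega_j=i}b_j$.

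By Hales and Jewett (1963), for $n$ depending only on $q$ and the number of labels, some combinatorial line has a single label. That is, $q+2$ equally labeled words agree outside a nonempty set of positions, on which they are constant and run through all the letters.

On this line, tuple $i$ differs from tuple $0$ only in expert $i$. Near the point at a varying position, their outputs are $hF_i$ and $0$. By (4), their optimal repairs near that point are exponentially close to $\Pi_L(hF_i)=h\Pi_{L/h}F_i$ and $0$. The last paragraph of D.2, applied to this part of the tube, again gives excess $\Omega(L^{-\kappa(q)})$.

## E POINTWISE RULES

### E.1 Upper bound

Put $L'=L-C_*B$. For a constant tuple $a\in[-1,1]^N$, let $\Gamma(x,a)$ be the output of the rule in D.1 at budget $L'$. When $q=N$, use the exact projection and omit the terms involving $\tau$ below.

The blending weights do not depend on $a$, so (5) gives $|\Gamma(x,a)-\Gamma(x,a')|\le C_*\|a-a'\|_\infty$. Thus $G(x)=\Gamma(x,E(x))$ is $L$-Lipschitz and defines a pointwise $q$-call rule.

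Write $F=F_E$. Freezing the experts at $x$ changes $F(y)$ by at most $B|x-y|$. By (5) and (13),

$$|G-\Pi_{L'}F|\le C/L+Ce^{-\gamma L'\tau}.$$

A bounded $B_0$-Lipschitz extension of one branch is its own projection. Comparing $F$ with it in (4) gives

$$|\Pi_LF-F|\le Ce^{-cL\operatorname{dist}(\cdot,\Sigma)},\qquad \|\Pi_LF-F\|_{L^1(\mu)}=O(1/L),\tag{14}$$

and likewise at $L'$. Expanding the square now yields

$$\mathcal R(G;F)\le\mathcal R_{L'}^*(F)+O(L^{-\min\{\kappa(q),2\}}).$$

Finally, $(L'/L)\Pi_LF$ is feasible at budget $L'$ and lies within $C/L$ of $\Pi_LF$. By (14), $\mathcal R_{L'}^*(F)\le\mathcal R_L^*(F)+O(L^{-2})$.

### E.2 Lower bound

By Theorem 3, it remains to prove $\Omega(L^{-2})$ for $q=N$. Every pointwise rule has the form $\Gamma(x,E(x))$.

If $\|a-a'\|_\infty\le B|x-x'|$, some expert tuple takes the values $a,a'$ at $x,x'$. Hence $|\Gamma(x,a)-\Gamma(x',a')|\le L|x-x'|$. Passing through a nearby auxiliary input shows that $\Gamma$ is jointly continuous, so the integrals below are defined.

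Some expert $i$ is active on exactly one side of a facet. Put $F=F_i/4$, $\mathcal S=\mathcal S(F)>0$, and $r(L)=\mathcal R_L^*(F)$. Define

$$P=\Pi_{L-B}F,\qquad \ell=\frac B{L-B}P,\qquad \beta=\frac B{4(L-B)}.$$

The drift $\ell$ is $B$-Lipschitz, and $0\le\ell\le\beta$. Multiplying (1) for $P$ by $L/(L-B)$ shows that $\Pi_L(F+\ell)=P+\ell$. Therefore $\mathcal R_L^*(F+\ell+s)=r(L-B)$ for every constant $s$.

Let $a_s$ be the constant tuple whose $i$-th entry is $s+1/4$ and whose other entries are $s$. Put

$$\lambda(x,s)=|\Gamma(x,a_s)-F(x)-s|^2.$$

For $-1\le s\le-\beta$, the tuple $x\mapsto a_{s+\ell(x)}$ belongs to regime (S) and has output $F+\ell+s$. Thus $\int\lambda(x,s+\ell(x))\,d\mu\ge r(L-B)$. Integrate in $s$ and translate $s$ for each fixed $x$:

$$\int_{-1}^0\int\lambda(x,s)\,d\mu\,ds\ge(1-\beta)\,r(L-B).$$

Some constant tuple therefore has excess at least $(1-\beta)r(L-B)-r(L)$.

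Taking convex combinations of repairs shows that $r$ is convex. Since $r(L)=\mathcal S/L+O(L^{-2})$,

$$r(L-B)-r(L)\ge\frac BL\big(r(L)-r(2L)\big)=\frac{B\mathcal S}{2L^2}+O(L^{-3}).$$

Meanwhile $\beta\,r(L-B)=B\mathcal S/(4L^2)+O(L^{-3})$. The excess is at least $B\mathcal S/(4L^2)-O(L^{-3})$, which proves Theorem 5. □

## F THE POLYNOMIAL EXPANSION

Assign each boundary point to the lowest-numbered cell containing it, and put $g_L=\rho\,|\Pi_LF-F|^2$.

Fix a conical ball $\mathbb B(x_0,2r)$. For every $L'\ge L$, the function $v\mapsto\Pi_{L'}F(x_0+v/L')$ is a $2rL$-solution of the same tangent model. By Lemma 9, these functions converge as $L'\to\infty$. Their limiting error density $g^{x_0}$ is bounded and satisfies

$$g_L(x)=g^{x_0}(L(x-x_0))+O(e^{-cL}),\qquad x\in\Omega\cap\mathbb B(x_0,r).\tag{15}$$

**Polynomiality.** We claim that, for every $n$-dimensional polytope $P\subset\Omega$, the quantity $L^n\int_Pg_L\,d\mathcal H^n$ is a polynomial of degree at most $n$ plus $O(e^{-cL})$. The constants here may depend on $P$. For $n=0$, take $x=x_0$ in (15).

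For $n\ge1$, cover $P$ by finitely many balls as in (15), centered in $P$. Triangulate so that each simplex lies in one ball. Up to null sets, a simplex is a signed sum of the pyramids over its facets with apex at that ball's center $x_0$. These pyramids lie in both $P$ and the ball.

For a pyramid $Z$ with base $Z_0$ and height $h$,

$$L^n\int_Zg^{x_0}(L(x-x_0))\,d\mathcal H^n=h\int_0^L\Big[s^{n-1}\int_{Z_0}g^{x_0}(s(x-x_0))\,d\mathcal H^{n-1}\Big]ds.$$

By (15) and induction, the bracket is a polynomial of degree at most $n-1$ plus $O(e^{-cs})$. The remainder integrates to a constant plus $O(e^{-cL})$. Summing over the pyramids and applying (15) once more proves the claim. Taking $P=\Omega$ gives

$$\mathcal R_L^*(F)=\sum_{j=0}^d\mathcal S_jL^{-j}+O(e^{-cL}).$$

**The first coefficients.** Comparison with a constant in (4) gives $g_L\le Ce^{-cL\operatorname{dist}(\cdot,\Sigma)}$. The inputs whose nearest point of $\Sigma$ lies on a face of dimension at most $d-2$ therefore contribute $O(L^{-2})$.

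For the remaining inputs, use normal coordinates $x_0+(s/L)\mathbf n$ over the facets. At almost every $x_0$, the tangent model is a flat step. The optimal ramp, repeated tangentially, is an $R$-solution for every large $R$. By Lemma 9, $g^{x_0}$ is its error density, whose normal integral is the integrand in (3).

Dominated convergence gives $L\mathcal R_L^*(F)\to\mathcal S(F)$. Hence $\mathcal S_0=0$ and $\mathcal S_1=\mathcal S(F)$, which proves Theorem 6. □
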